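# Nearest Neighbor Search with Small Disorder: Tight Query Bounds and a Near-Linear-Space Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact nearest neighbor search when similarity values can only be compared. We assume that the $n$ database points together with the query satisfy the four disorder inequalities with a known constant $D$.

We present a randomized data structure that never errs, occupies $O(n\log D)$ words, and answers any fixed query in expected time $O(D\log n\log\log D+D^2\log^2D)$. With $O(nD^2)$ words the time drops to $O(D\log n\log\log D+D^2)$.

We then prove lower bounds for large $D$, $n\ge D^2$, and similarity functions that need not be symmetric. The second query time above is optimal for zero-error algorithms, whatever the preprocessing. Its first term, including the factor $\log\log D$, is necessary even with error probability $1/3$. Finally, a bounded-error structure using $Q$ comparisons per query, where $D\le Q\le cD^2$ for a small constant $c$, needs $\Omega(nD^2/Q)$ bits.

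**General Terms:** Algorithms, Theory

**Keywords:** Nearest neighbor search, disorder inequality, comparison oracle, lower bounds, time-space tradeoffs

## 1. INTRODUCTION

**Challenge.** Goyal, Lifshits and Schütze [4] proposed to search a database using only the order of similarity values. They replaced the triangle inequality by an inequality on ranks, which may fail by a factor $D$ called the disorder constant. Their Ranwalk algorithm always finds the nearest neighbor, in expected time $O(D\log n\log\log n+D^2)$, but it stores $n^2$ pointers.

Smaller structures came at a price. Arwalk [4] can err, and it still stores more than $D\log n$ pointers per point. The deterministic structure of Lifshits and Zhang [9] has a factor $D^5$ in its space bound and $D^4$ in its query bound. Tschopp et al. [11, 12] removed the polynomial dependence on $D$ from the space, but their search can err and its cost is cubic in $D$. This leaves two questions. What is the optimal query time, and how close to it can we get in near-linear space?

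**Approach.** We cut the random walk into pieces of $O(\log D)$ steps. The outcome of a piece can be checked with one comparison, so errors do not accumulate along the walk.

The harder task is to certify the final answer without storing long neighbor lists. For this we use a *sieve*. It partitions the database into groups at several scales, and a group receives a long list with probability roughly proportional to its size. If the groups that may contain the answer are small in total, we scan them. If they are large, one of them is likely to have a list, which takes us to the next scale.

**Results.** Our algorithm, Sievewalk, has three variants (Theorem 1). The table omits constant factors and measures space in words.

| Algorithm | Error | Space | Query cost |
|---|---|---|---|
| Ranwalk [4] | none | $n^2$ | $D\log n\log\log n+D^2$ |
| Arwalk [4] | $\delta$ | $nD\log n\,(\log\log n+\log\frac1\delta)$ | $D\log n\,(\log\log n+\log\frac1\delta)$ |
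| Nets [9] | none | $D^5n+Dn\log n$ | $D^4\log n$ (deterministic) |
| Sampling [12] | $1/n$ | $n\log n/\log D$ | $D^3\log^2n+D\log^2n\log\log n^{D^3}$ |
| **Sievewalk (a)** | none | $n\log D$ | $D\log n\log\log D+D^2\log^2D$ |
| **Sievewalk (b)** | none | $nD^2$ | $D\log n\log\log D+D^2$ |
| **Sievewalk (c)** | $\delta$ | $nD(\log\log D+\log\frac1\delta)$ | $D\log n\log\log D+D\log D\log\frac1\delta$ |

For any fixed $\varepsilon>0$, variant (a) also runs in $O(n)$ words with $D^{2+\varepsilon}$ in place of $D^2\log^2D$. Our query times are expectations over the preprocessing, for each fixed query. Like [11], we assume all four forms of the disorder inequality. The table entries for variant (c) need only the first form.

For large $D$, $n\ge D^2$ and general similarity functions, Theorem 2 shows that the zero-error query complexity is
$$\Theta(D\log n\log\log D+D^2).$$
The previous lower bound was $\Omega(D\log(n/D)+D^2)$ [12]. Thus the $\log\log n$ factor of Ranwalk can be reduced to $\log\log D$ and no further. Theorem 3 shows that in near-linear space the $D^2$ term is needed, up to logarithmic factors, even if errors are allowed.

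**Outline.** Section 2 fixes the model, Section 3 presents Sievewalk, and Section 4 proves the lower bounds. Section 5 discusses earlier work and open problems.

## 2. COMBINATORIAL FRAMEWORK

Let $S$ be a database of $n$ points, $q$ a query, and $p$ its nearest neighbor in $S$. The similarity function need not be symmetric, and ties are broken by fixed labels. Comparing two similarity values takes unit time. A word has $O(\log n)$ bits, and $\log$ is binary.

For distinct $x,y\in S\cup\{q\}$, let $\mathrm{rank}_x(y)$ be one plus the number of points of $S\setminus\{x\}$ that are more similar to $x$ than $y$ is. Put $\mathrm{rank}_x(x)=0$ and
$$\rho(x,y)=\min\{\mathrm{rank}_x(y),\mathrm{rank}_y(x)\}.$$

DEFINITION 1. *(disorder) A set has disorder at most $D$ if all its points $x,y,z$ satisfy*
$$\mathrm{rank}_x(y)\le D\,(\rho(x,z)+\rho(z,y)).\tag{1}$$
*A query $q$ is* admissible *if (1) holds on $S\cup\{q\}$.*

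Condition (1) is the conjunction of the four inequalities listed in [4]. The statement of the Ranwalk theorem displays only the first, but the last step of its proof uses the third. Counting $q$ in the ranks between database points would change $D$ by a factor of at most two.

Write $B(x,t)=\{y\in S:\mathrm{rank}_x(y)\le t\}$. For $x\in S$ this ball has $\min(n,\lfloor t\rfloor+1)$ points.

DEFINITION 2. *(close point) For an integer $R\ge1$, a point $z\in S$ is* $R$-close *if $\mathrm{rank}_z(q)\le 2DR$.*

One comparison tests this property, provided that $z$ stores its $2DR$-th neighbor. We call that neighbor its *threshold*. If $2DR\ge n$, no test is needed. Each part of the next lemma is one application of (1).

LEMMA 1. *Let $q$ be admissible.*

1. *If $\rho(z,x)\le R$ and $\mathrm{rank}_q(x)\le R$, then $z$ is $R$-close.*
2. *If $z$ and $z'$ are $R$-close, then $z'\in B(z,4D^2R)$.*
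3. *If $z$ is $1$-close, then $p\in B(z,3D^2)$, and every $x\in S$ with $\rho(z,x)\le1$ lies in $B(q,3D^2)$.*

We use two Chernoff bounds [10, Chapter 4]. A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X<\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\mu$.

## 3. NEAREST NEIGHBOR SEARCH IN SMALL SPACE

By increasing $D$ we may assume that it is a power of two and at least $128$. We also assume $n\ge D$, since otherwise exhaustive search is fast enough. Let $N$ be the power of two with $n\le N<2n$. All *scales* below are powers of two.

### 3.1 Nets

For a scale $R\le N$, repeatedly choose an uncovered point $c$ as a *center* and cover $B(c,R)$. Let $C_R$ be the set of centers, and let $c_R(x)$ be the first center that covers $x$. The net $C_N$ has one center, and we reuse it for all larger scales. The *cell* of $x$ at scale $R$ is
$$K_R(x)=B(c_R(x),2DR).$$
By (1), $B(x,R)\subseteq K_R(x)$.

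LEMMA 2. *Let $R\le N$.*

1. *We have $|C_R|\le2Dn/R$. The cells of any one scale have total size $O(nD^2)$.*
2. *A cell of scale $T\ge R$ contains $O(D^3T/R)$ points of $C_R$.*
3. *All nets and cells can be built in time $O(n\min(n,D^3)\log n)$. Afterwards, for $x\in S$ and $t\ge1$, the ball $B(x,t)$ and its last point can be found in time $O(\min(n,Dt))$.*

PROOF. If the balls of radius $R/(2D)$ around two centers met, then by (1) the earlier center would cover the later one. So these balls are disjoint. Each has at least $R/(2D)$ points, which gives part 1.

For centers in a cell $B(c',2DT)$, these small balls lie in $B(c',3D^2T)$. This gives part 2.

To find $B(x,t)$, apply linear-time selection to $K_T(x)$, where $t\le T<2t$. We build the nets in decreasing order of scale. The cell of a center $c$ at scale $R$ is then extracted from $K_{2DR}(c)$ in time $O(\min(n,D^2R))$, and so is $B(c,R)$. There are at most $\min(n,2Dn/R)$ centers, which gives part 3. □

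Nets provide a slow but certain way to move from a scale $R\le N$ to a scale $R'\le R$. For every cell $K$ of scale $4D^2R$, store $C_{R'}\cap K$. Each $z\in C_R$ points to the list for its own cell, which we call its *safe list*.

By Lemma 1, the center $c_{R'}(p)$ is $R'$-close and belongs to the safe list of every $R$-close $z\in C_R$. By Lemma 2, a safe list has length $O(D^5R/R')$, and all lists and pointers together take $O(nD^4/R')$ words. (If $4D^2R>N$, the only list is $C_{R'}$.)

### 3.2 Short walks

A short walk has a starting scale $R\le N$, a final scale $r_0$ with $R/D^4\le r_0\le\min(R,N/2)$, and a failure probability $\delta\le1/2$. Set
$$r_1=\min(D^2R,N/2),\qquad \lambda=\ln\frac{14\log D}{\delta},$$
$$\pi_r=\min(1,\lambda/r),\qquad m_r=\lceil24Dr\pi_r\rceil.$$
The walk makes one step for each $r=r_1,r_1/2,\dots,r_0$, so it has at most $7\log D$ steps.

**Short walk**

*Preprocessing:*

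- For each step $r$, form $Y_r$ by keeping every point independently with probability $\pi_r$. Put $Y_{2r_1}=C_R$.
- Each $y\in Y_{2r}$ stores the $m_r$ points of $Y_r\cap K_{4Dr}(y)$ with the smallest $\mathrm{rank}_y$, or all of them if there are fewer.

*Query processing:*

1. Start at a given $R$-close center of $C_R$.
2. At step $r$, move to the point of the current list that is most similar to $q$. Give up if the list is empty.

LEMMA 3. *Fix an admissible query and a starting center. With probability at least $1-\delta$, the walk ends at a point $y$ with $\mathrm{rank}_q(y)\le r_0$. It takes time $O(D\lambda\log D)$ and expected space*
$$O\big(D\lambda\,(|C_R|+n\min(1,\lambda/r_0))\big).$$
*Each step is built in expected time $O(\min(n^2,nD^2\lambda))$.*

PROOF. By (1), the starting center $z$ has $\mathrm{rank}_q(z)\le\min(n,2D^2R)\le2r_1$. Suppose that step $r$ begins at a point $y$ with $\mathrm{rank}_q(y)\le2r$. Then
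$$B(q,r)\subseteq B(y,3Dr)\subseteq K_{4Dr}(y).\tag{2}$$
Hence the step ends in $B(q,r)$ unless $Y_r$ misses $B(q,r)$ or has more than $m_r$ points in $B(y,3Dr)$.

If $\pi_r=1$, neither event can happen. Otherwise, since $y$ is independent of $Y_r$, the first event has probability at most $e^{-\lambda}$. The second has probability at most $2^{-m_r}\le e^{-\lambda}$, because the mean count is at most $4Dr\pi_r$. Summing over the steps gives at most $\delta$.

Every list has length $O(D\lambda)$, which gives the time bound. The expected space is $O(D\lambda|C_R|+nD\sum_r r\pi_r^2)$, and the sum is $O(\lambda\min(1,\lambda/r_0))$.

To build a step, intersect $Y_r$ with all cells of scale $4Dr$, in time $O(\min(n^2,nD^2))$. Each of the at most $n$ lists is then selected from a set of expected size $O(\min(n,D^2\lambda))$. □

### 3.3 The sieve

Fix a power of two $b\in[2,D]$ and put $\Lambda=bD^2\log D$. Let $s_0$ be the power of two in $[\Lambda\log D,2\Lambda\log D)$. Then $s_0\le D^4$. In this subsection we assume $n>s_0$.

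Define $s_i=\max(1,s_{i-1}/b)$, and let $L=O(\log D/\log b)$ be the first index with $s_L=1$. The sieve is given a set of *guides of level $0$*. This set has expected size $O(n/\Lambda)$ and is independent of the choices below.

**Sieve**

*Preprocessing.* For $i=1,\dots,L$, with fresh randomness and with $s=s_i$:

- Sample each point with probability $\ln(s+1)/(s+1)$. Let $g_i(x)$ be a sampled point of $B(x,s)$, or $x$ itself if there is none.
- Let $Z_i=g_i(S)$. Each $z\in Z_i$ stores its threshold for $s$ and its *group* $g_i^{-1}(z)$.
- If $i<L$, flag each point independently with probability $1/\Lambda$. The *guides of level $i$* are the points $g_i(x)$ with $x$ flagged. Level $L$ has no guides.
- Each guide $z$ of level $i-1$ stores the list $Z_i\cap B(z,4D^2s_{i-1})$.

*Query processing.* Start at an $s_0$-close guide of level $0$. For $i=1,2,\dots$:

1. Find all $s_i$-close points in the list of the current guide.
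2. If one of them is a guide of level $i$, move to it and continue.
3. Otherwise scan all their groups and return the point most similar to $q$.

LEMMA 4. *For an admissible query the sieve always returns $p$. If the query and the starting guide are independent of its random choices, its expected time is $O(L\Lambda)$. Its expected space is $O(nL)$, and its expected construction time is $O(\min(n^2\log D,\,nD^3\log^2D))$.*

PROOF. The guide used in round $i$ is $s_{i-1}$-close. By Lemma 1(2), its list contains *all* $s_i$-close points of $Z_i$. By Lemma 1(1), one of these is $g_i(p)$. So the final scan includes $p$, in whichever round it occurs.

A point belongs to $Z_i$ only if it is sampled or its ball contains no sampled point. This has probability at most
$$\frac{1+\ln(s_i+1)}{s_i+1}=O\Big(\frac{\log D}{s_i}\Big).$$
Hence for each fixed $z$, the set $Z_i\cap B(z,4D^2s_{i-1})$ has expected size $O(\Lambda)$. The guides of level $i-1$, including the one reached by the query, are independent of $Z_i$. Their expected number is $O(n/\Lambda)$. Thus level $i$ takes expected space $O(n)$, and reading a list takes expected time $O(\Lambda)$.

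It remains to bound the scan. Let $M_i$ be the number of points $x$ for which $g_i(x)$ is $s_i$-close. This number does not depend on the flags. A scan in round $i<L$ costs $O(M_i)$, and it occurs only if none of these $M_i$ points is flagged. Its contribution to the expected time is therefore of order
$$\mathbb E\big[M_i(1-1/\Lambda)^{M_i}\big]\le\Lambda.$$
In the last round, $M_L\le3D^2$ by Lemma 1(3).

For the construction we use Lemma 2(3). The maps $g_i$ cost $O(nD\sum_{i\ge1}s_i)=O(nD^3\log^2D)$. The thresholds cost $O(nD^2\log D)$ per level in expectation. The lists cost $O(n/\Lambda)\cdot O(D^3\sum_{i\ge0}s_i)=O(nD^3\log D)$ in expectation. Also, no level costs more than $O(n^2)$. □

### 3.4 Sievewalk algorithm

Put $R_*=\min(N,D^4)$. Starting from $R=N$, a *stage* leads from a scale $R>R_*$ to the scale $R'=\max(R/D^4,D^4)$. There are $O(\log n/\log D)$ stages. In variant (a) we use exhaustive search if $n\le s_0$.

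**Sievewalk algorithm**

*Preprocessing:*

- For each stage, build the safe lists and $9\log D$ independent short walks from $R$ to $R'$ with failure probability $1/2$. Store the thresholds of $C_{R'}$, and store $c_{R'}(y)$ with each possible endpoint $y$.
- Build a *last walk* from $R_*$. Its final scale is $r_0=s_0$ in variant (a), and $r_0=1$ in (b) and (c). Its failure probability is $D^{-9}$ in (a) and (b), and $\delta/2$ in (c). Store the thresholds of its final sample $Y_{r_0}$.
- Store the safe lists from $R_*$ to $R_*$, and the partition of $S$ given by $c_{R_*}$.
- In (a), build the sieve with $Y_{s_0}$ as the guides of level $0$. In (b), store $B(x,3D^2)$ for every $x$.

*Query processing:*

1. Let $z$ be the center of $C_N$.
2. In each stage, run the walks from $z$ one by one, until an endpoint $y$ has an $R'$-close center $c_{R'}(y)$. If none does, find an $R'$-close center in the safe list of $z$. Replace $z$ by the center found.
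3. Run the last walk from $z$, and let $y$ be its endpoint. In (c), return $y$, or any point if the walk gave up.
4. If the walk gave up or $y$ is not $r_0$-close, scan all $x$ whose center $c_{R_*}(x)$ is in the safe list of $z$, and return the best one.
5. Otherwise, in (a), run the sieve from $y$. In (b), return the best point of $B(y,3D^2)$.

THEOREM 1. *Let $S$ have $n$ points and disorder at most a given $D\ge4$. After preprocessing in expected time $O(\min(n^2\log n,\,nD^3\log^2n))$, we can achieve any of the following for every admissible query. Probabilities and expectations are over the preprocessing.*

*(a) For any $2\le b\le D$: the answer is always correct.*
*Space: $O(n\log D/\log b)$.*
*Expected query time: $O(D\log n\log\log D+bD^2\log^2D)$.*

*(b) The answer is always correct.*
*Space: $O(nD^2)$.*
*Expected query time: $O(D\log n\log\log D+D^2)$.*

*(c) For any $0<\delta\le1/2$: the answer is correct with probability at least $1-\delta$.*
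*Space: $O(nD(\log\log D+\log\frac1\delta))$.*
*Expected query time: $O(D\log n\log\log D+D\log D\log\frac1\delta)$.*

PROOF. We round $b$ down to a power of two. In (c) we may assume $\delta\ge2^{-D}$, because for smaller $\delta$ the claim follows from (b).

*Stages.* The first center is $N$-close. A safe list always contains an $R'$-close center, so every stage ends at one.

By Lemmas 3 and 1(1), each walk of a stage passes the test with probability at least $1/2$. Given the starting center, these events are independent. So we run at most two walks in expectation, each costing $O(D\log D\log\log D)$. The safe list has length $O(D^9)$ and is read with probability at most $D^{-9}$. All stages together take expected time $O(D\log n\log\log D)$.

By Lemmas 2 and 3, a stage takes expected space $O(nD^4/R')$. The scales $R'$ are distinct powers of two and at least $D^4$, so the total is $O(n)$.

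*Last walk.* In (c), Lemma 3 gives the remaining bounds directly. In (a) and (b) we have $\lambda=O(\log D)$, so the last walk takes time $O(D\log^2D)=O(D^2)$. Its expected space is $O(nD\log D)$ in (b). In (a) it is $O(n)$, since $|C_{R_*}|\le\max(1,2n/D^3)$ and $n>s_0\ge D^2$. Moreover, $\mathbb E|Y_{s_0}|\le n\lambda/s_0=O(n/\Lambda)$, as the sieve requires.

*Ending.* The scan in step 4 includes $p$. It involves $O(D^5)$ centers with at most $D^4+1$ points each, and it occurs with probability at most $D^{-9}$. Its data take $O(n)$ words, because either $R_*=D^4$ or there is only one center.

Step 5 is correct by Lemma 4 in (a) and by Lemma 1(3) in (b). Its costs give the remaining terms in the time and space bounds.

*Preprocessing time.* Lemmas 2 and 4 cover the nets and the sieve. Building the stages takes expected time $O(nD^2\log n\log D\log\log D)=O(nD^3\log n)$. Stages exist only when $n>D^4$, so this is also $O(n^2\log n)$. The last walk has $\lambda=O(D)$. That walk, its thresholds and the balls in (b) together cost $O(\min(n^2,nD^3)\log D)$ in expectation.

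Finally, we rebuild the structure whenever its size exceeds twice the bound on its expectation. This makes the space bound unconditional. We are conditioning on an event of probability at least $1/2$, so the expected times and the error probability at most double. □

**Remark.** Suppose that only the first inequality is assumed:
$$\mathrm{rank}_x(y)\le D_1(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)),\qquad D_1\ge4.$$
Taking $z=y$ gives $\mathrm{rank}_x(y)\le D_1\mathrm{rank}_y(x)$, so (1) holds with $D=D_1^2$. But the first inclusion in (2) already holds with $D_1$, so we may take $m_r=\lceil24D_1r\pi_r\rceil$. The first term of all three query bounds then becomes $D_1\log n\log\log D_1$.

The space and query bounds of (c) hold with $D_1$ throughout. To see this, use the last walk for every $\delta$, and use exhaustive search only when $n<D_1$. The assumption $n\ge D$ served only to ensure $\log D=O(\log n)$.

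**Discussion.**

- Taking $b=2$ gives $O(n\log D)$ words. Taking $b=\max(2,D^{\varepsilon/2})$ for a fixed $0<\varepsilon\le1$ gives $O(n)$ words and time $O(D\log n\log\log D+D^{2+\varepsilon})$.
- Variants (a) and (b) are correct even for queries chosen with knowledge of the structure. The time bounds require a query independent of the preprocessing. Ranwalk and the algorithm of [9] have no such requirement.
- The space bounds refer to the finished structure. The cells take $O(nD^2\log n)$ further words during preprocessing and are then discarded.

## 4. LOWER BOUNDS

In this section an algorithm learns about the query only through similarity values. We describe instances by a dissimilarity $d$, with smaller values meaning more similar. Some values are tuples, compared lexicographically. Only finitely many tuples occur, so they can be replaced by real numbers.

Let $\gamma\ge12$ be an absolute constant fixed in Section 4.2. Let $k$ be the largest power of two with $8(\gamma+9)k\le D$.

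### 4.1 Grids

A *grid* is a database with $2k$ columns and at most $2k$ rows. Each point lists its own row first, by increasing column. The other points follow in any order.

A *$\gamma$-query* $q$ comes right after the own row in every list, so that $\mathrm{rank}_x(q)=2k$. The list of $q$ begins with a *front* $F$ and continues with the other points by increasing column. We require that $F$ lies in the last $k$ columns, that $k/2\le|F|\le\gamma k$, and that
$$\mathrm{rank}_x(y)\le\gamma k\,(\mathrm{rank}_q(x)+\mathrm{rank}_q(y))\quad\text{for all }x,y\in F.\tag{3}$$

LEMMA 5. *A grid together with a $\gamma$-query has disorder at most $(\gamma+8)k$.*

PROOF. Let $x\ne y$ and $t=\rho(x,z)+\rho(z,y)\ge1$. All ranks are at most $4k^2$, so we may assume $t<k/2$. Two distinct points have $\rho<k/2$ only if they share a row, or if one is $q$ and the other is in $F$.

If none of $x,y,z$ is $q$, or if $y=q$, then $\mathrm{rank}_x(y)\le2k$. If only $z$ is $q$, then (3) applies. If $x=q$ and $y\in F$, the rank is at most $\gamma k$.

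In the remaining case, $x=q$, $y\notin F$, and $z$ is a point of $F$ in the row of $y$. The column of $z$ exceeds $k$, so $\mathrm{rank}_y(z)\ge k$. Hence $\mathrm{rank}_z(y)\le t$, and the column of $y$ is at most $t+1$. It follows that $\mathrm{rank}_q(y)\le\gamma k+2k(t+1)\le(\gamma+4)kt$. □

LEMMA 6. *Let $D\ge4$. Any number of databases of equal size can be joined, and a database of size $n_0$ can be padded to any size $n\ge2n_0$, preserving (1) and the admissibility of queries. The new dissimilarities depend on a query only through the original database it belongs to.*

PROOF. Take two databases, each forming at least a quarter of their union. Give all pairs across them fixed values larger than the values inside them, counting the query as a member of its own side. If a triple $x,y,z$ meets both sides, then $\rho(x,z)$ or $\rho(z,y)$ is at least a quarter of the size of the union. So (1) holds.

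Recursive halving now joins any number of equal databases. In particular, joining single points gives a database of any size. To pad, double the size until it lies in $[n/4,n/2]$, and then add the remainder. □

### 4.2 Query time

We fix the database and let the algorithm know it completely. A *probe* of $x$ reveals $d(q,x)$ and $d(x,q)$, so two probes suffice to simulate a comparison. We count the output as one more probe.

Let $A$ be a grid whose $k$ rows are the leaves of a complete binary tree of height $H=\log k$. Write $|v|$ for the number of rows below a node $v$. Each point lists the other rows by increasing height of their lowest common ancestor with its own row. Put $d(x,y)=\mathrm{rank}_x(y)$ and $d(x,q)=2k-\frac12$.

We generate a query as follows.

- Every internal node independently chooses *left*, *right* or *both*, each with probability $1/3$. The root is *active*, and so is every chosen child of an active node. Let $\ell$ be the leftmost active leaf.
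- Every node tosses an independent coin for each point below it in the last $k$ columns. A coin shows heads with probability $1/k$. An active node *marks* the points for which it got heads.
- Number the nodes in post-order, left before right. Let $d(q,x)$ consist of the least number of a node marking $x$ (or $\infty$), then the column of $x$, then its row.

The outcome is *good* if the following conditions hold:

- (G1) The path to $\ell$ turns right at least $H/4$ times.
- (G2) Every node $v$ on this path marks at least $|v|/2$ points.
- (G3) At most $\gamma k$ points are marked.

The path turns right independently with probability $1/3$ at each node, so (G1) fails with probability $o(1)$ as $k\to\infty$. Condition (G2) has probability at least $\prod_{j\ge0}(1-e^{-2^j/8})>0$. The expected number of marks is at most $k\sum_j(2/3)^j\le3k$, so (G3) fails with probability at most $3/\gamma$. We fix $\gamma$ large enough that, for large $k$, the probability of a good outcome is at least a positive constant.

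A good outcome is a $\gamma$-query whose front consists of the marked points. Only (3) needs checking. For $1\le r\le k/2$, take the node $v$ on the path with $2r\le|v|<4r$. The active nodes of its subtree precede all other active nodes in post-order. So by (G2), the first $r$ points in the list of $q$ lie below $v$, and their mutual ranks are less than $2k|v|<8kr$. For $r>k/2$, all ranks are at most $2k^2\le4kr$.

In a good outcome the nearest neighbor is marked by $\ell$. To find $\ell$, a search must rule out an active left child at $\Omega(H)$ nodes. The next lemma shows that $O(k)$ probes per node are too few for this.

LEMMA 7. *Let $T=\lfloor kH\log H/96\rfloor$. Suppose that a probe of $x$ reveals all nodes that mark $x$. Conditioned on a good outcome, any strategy with at most $T$ probes hits the nearest neighbor with probability $o(1)$ as $k\to\infty$.*

PROOF. We may assume that the strategy is deterministic and never repeats a probe. Good outcomes have constant probability, so we work without conditioning. It suffices to bound the probability that (G1) holds and some probed point is marked by $\ell$.

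Fix the answers received so far. They determine the next probe $x$. Let $\ell'$ be its row, and suppose that the path to $\ell'$ turns right at least $H/4$ times. We claim that
$$\Pr[\ell=\ell'\mid\text{answers}]\le2^{-\sqrt H/8}.\tag{4}$$

We may condition on $\ell'$ being active. For each node $v$ where the path to $\ell'$ turns right, let $W_v$ consist of the choice at $v$ and all choices and coins in its left subtree. Condition also on everything outside the variables $W_v$.

Before the answers are taken into account, the $W_v$ are independent, and each $v$ chooses *right* or *both* with equal probability. Each answer depends on at most one $W_v$, so they remain independent given the answers. We have $\ell=\ell'$ exactly when all these nodes choose *right*.

Let $t_v$ be the number of probes made so far in the left subtree of $v$. If one of them showed a mark by a node of that subtree, then *right* is impossible. Otherwise *right* has conditional probability $1/(1+\beta_v)$, where $\beta_v$ is the probability that these $t_v$ points carry no such mark when $v$ chooses *both*.

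Under the choice *both*, let $X$ count the pairs consisting of one of these points and an active node above it within the left subtree. Then $\mathbb EX\le t_v\sum_j(2/3)^j\le3t_v$. By Jensen's inequality,
$$\beta_v=\mathbb E\,(1-1/k)^X\ge(1-1/k)^{3t_v}\ge2^{-6t_v/k}.$$
The left subtrees are disjoint, so $\sum_vt_v\le T$. Hence at least $H/8$ of the nodes have $t_v\le8T/H$, and for them $\beta_v\ge H^{-1/2}$. The probability in (4) is thus at most $(1+H^{-1/2})^{-H/8}\le2^{-\sqrt H/8}$.

The coin of $\ell'$ for $x$, if there is one, is independent of the earlier answers and of all choices. Summing over the probes, we get probability at most $(T/k)\,2^{-\sqrt H/8}=o(1)$. □

THEOREM 2. *Let $D$ exceed an absolute constant and let $n\ge D^2$. Consider algorithms for $n$-point databases of disorder at most $D$, with arbitrary similarity functions and unlimited preprocessing.*

*(a) If an algorithm is correct with probability at least $2/3$ on every admissible query, then on some database and admissible query it makes $\Omega(D\log n\log\log D)$ comparisons in expectation.*

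*(b) If it is always correct, the bound is $\Omega(D\log n\log\log D+D^2)$.*

PROOF. (a) Let $h\ge1$ be the largest integer with $2|A|^h\le n$. Then $h=\Omega(\log n/\log D)$. The database is $A^h$, padded by Lemma 6.

Draw independent good queries $q_1,\dots,q_h$ with nearest neighbors $a_1,\dots,a_h$. The query $q=(q_1,\dots,q_h)$ has the *address* $a=(a_1,\dots,a_h)$, and each point of $A^h$ is its own address. We make $q$ and $a$ most similar to each other. If the addresses of $u$ and $v$ first differ in coordinate $t$, we put
$$d(u,v)=(-t,\ d(u_t,v_t),\ \text{label of }v).$$

We first check admissibility. Put $s=|A|^{h-t}$. Every point of $A$ in coordinate $t$ stands for a block of $s$ points. Counting these blocks gives, for such a pair,
$$\tfrac s2\,\mathrm{rank}_{u_t}(v_t)\le\mathrm{rank}_u(v)\le2s\,\mathrm{rank}_{u_t}(v_t).$$
If instead the addresses agree through coordinate $t$, then $\mathrm{rank}_u(v)\le s$ and $\rho(u_t,v_t)\le1$.

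Triples within $\{a,q\}$ satisfy (1). For any other triple $x,y,z$, let $t$ be the first coordinate where the three addresses are not all equal. Put $\tau=\rho(x,z)+\rho(z,y)$. In that coordinate the address of $z$ differs from that of $x$ or $y$, so $\tau\ge s/2$. Therefore
$$\rho(x_t,z_t)+\rho(z_t,y_t)\le2\tau/s+1\le4\tau/s.$$
Lemma 5 now gives $\mathrm{rank}_x(y)\le8(\gamma+8)k\tau\le D\tau$.

Next we count probes. Charge a probe of $x\in A^h\setminus\{a\}$ to the first coordinate where $x$ differs from $a$. For a fixed $t$, the algorithm yields a strategy for Lemma 7 against $q_t$. The strategy draws the other $h-1$ queries itself. It answers on its own all probes of padding points and of points that differ from $a$ before coordinate $t$. For any other point $x$, it probes $x_t$ and answers as though $x_t\ne a_t$. This simulation is faithful until $a_t$ is probed.

If the algorithm is correct and fewer than $T$ probes are charged to $t$, the strategy hits $a_t$ within $T$ probes. By Lemma 7 this has probability at most $1/3$. So with probability at least $1/3$, at least $T$ probes are charged to $t$. The expected total is at least $hT/3=\Omega(D\log n\log\log D)$.

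(b) It remains to prove the term $\Omega(D^2)$. Use $A$ itself, padded to size $n$, and fix a good query. Suppose that some run makes fewer than $k^2/2$ probes. Then some row has $k/2$ unprobed points in the last $k$ columns. Move these points to the head of the list of $q$, leaving all other values unchanged.

The result is a $(\gamma+1)$-query. Indeed, its first $k/2$ points share a row, and (3) is automatic for pairs that include a later point. The new query is therefore admissible. The same run occurs on it and returns a wrong answer, a contradiction. □

### 4.3 Space

Now the query algorithm does not know the database. It knows the labels of the points and receives a $w$-bit string produced by unlimited preprocessing. It may compare any two similarity values, including values between database points.

THEOREM 3. *There is a constant $c>0$ with the following property. Let $D$ exceed an absolute constant, $n\ge D^2$, and $D\le Q\le cD^2$. Suppose that for every $n$-point database of disorder at most $D$, with an arbitrary similarity function, a $w$-bit structure answers each admissible query using at most $Q$ comparisons, with error probability at most $1/3$. Then $w=\Omega(nD^2/Q)$.*

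PROOF. Take a grid with $2k$ rows. Among the points in its last $k$ columns, those in the first $k$ rows are *anchors*, and the other $k^2$ are *targets*. For every anchor row $i$ and target $y$, choose an independent uniform column $\varphi(i,y)\in\{k+1,\dots,2k\}$.

Within a row, let $d(x,y)$ be the column of $y$. Between an anchor $(i,j)$ and a target $y$, let $d$ equal $2k+1+|j-\varphi(i,y)|$ in both directions. All other grid values are $4k$, and $d(x,q)=2k+\frac12$. Each value depends on at most one entry of $\varphi$.

Join $\lfloor n/(8k^2)\rfloor$ independent grids and pad to size $n$. There are $M=\Theta(n/k)$ anchor rows in total. Call $\varphi$ *balanced* if no map $\varphi(i,\cdot)$ takes any value more than $6k$ times. Each row violates this independently with probability at most $k2^{-6k}\le1/2$. So $\varphi$ is balanced with probability at least $2^{-M}$.

For an anchor row $i$ and a target $y$ of the same grid, define the query $q(i,y)$. Its front is $y$, followed by the anchors $(i,j)$ in order of increasing $|j-\varphi(i,y)|$. We choose the values $d(q,x)$ for $x\ne y$ to depend only on $x$, $i$ and $\varphi(i,y)$.

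For balanced $\varphi$ this query is admissible. An anchor $x=(i,j)$ with $|j-\varphi(i,y)|=e$ has $\mathrm{rank}_q(x)\ge e+1$. Both ranks between $x$ and $y$ are at most $2k+6k(2e+1)\le12k(e+1)$. Any two anchors in the front share a row. So (3) holds.

Put $g=\lfloor k^2/(54Q)\rfloor$. For small enough $c$ we have $1\le g\le k$. Choose a random set $J$ of $g$ of the last $k$ columns. Let $X$ count the correctly answered queries $q(i,y)$ with $\varphi(i,y)\in J$.

For balanced $\varphi$ we have $\mathbb EX\ge\frac23Mkg$ and $X\le6Mkg$. Fix $J$ and all coins of the data structure so that the first bound holds on average over balanced $\varphi$. Then $X\ge Mkg/3$ for at least a $1/18$ fraction of the balanced $\varphi$.

Now fix any $w$-bit string. For each anchor row $i$ and each $j\in J$, define a *blank run*. It runs the algorithm with this string, for at most $Q$ comparisons, using the query values determined by $(i,j)$ but with no target moved to the front. It reads an entry of $\varphi$ whenever a database value depends on that entry. It also reads $\varphi(i,y)$ whenever it uses $d(q,y)$ or outputs $y$, for a target $y$ of the same grid. Thus it reads at most $3Q$ entries.

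Suppose that $\varphi(i,y)=j$. With the same string, the real run on $q(i,y)$ agrees with the blank run until $d(q,y)$ is used. So if the real run is correct, the blank run reads $\varphi(i,y)$. Consequently, with probability at least $2^{-M}/18$ over an unconditioned $\varphi$, there is a string whose blank runs read at least $Mkg/3$ distinct entries with values in $J$.

For a fixed string, the blank runs read at most $3QMg$ entries. Each newly read entry lies in $J$ with probability $g/k$, independently of the past. The number of such entries is dominated by a binomial variable with mean $3QMg^2/k\le Mkg/18$. The Chernoff bound and a union bound over the strings give
$$2^w\cdot2^{-Mkg/3}\ge2^{-M}/18.$$
Hence $w\ge Mkg/3-M-5=\Omega(nD^2/Q)$. □

## 5. RELATED WORK AND OPEN PROBLEMS

**Related work.** The framework and the halving step (2) come from Goyal, Lifshits and Schütze [4]. Nets of rank balls and their packing bounds are due to Lifshits and Zhang [9], in the spirit of navigating nets [8]. Searching through samples of increasing density follows Karger and Ruhl [7] and Tschopp and Diggavi [11]. The sets $Z_i$ are the classical random dominating sets [1, Chapter 1]. Our additions on the algorithmic side are the checked short walks and the sieve.

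The closest lower bounds are those of [11, 12], where the $D^2$ term for zero-error search already appears. We included a short proof of that term for completeness. The extra logarithm in Lemma 7 resembles the cost of repetition in noisy decision trees [3]. Theorem 3 is modeled on lower bounds for function inversion with advice [13]. Running many instances and taking a union bound over the advice is a standard method there; see [2].

Rank cover trees [6] and comparison trees [5] also use comparisons only. Their guarantees assume a metric with bounded expansion rather than bounded disorder.

**Next steps.** Several questions remain open.

*One structure for both bounds.* Can the factor $\log^2D$ in Theorem 1(a) be removed in near-linear space?

*The full tradeoff.* Theorem 1 matches Theorem 3 up to logarithmic factors when $Q$ is near $D$ or near $D^2$. What is the right space bound in between?

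*Deterministic search.* What is the optimal worst-case query time, with and without a near-linear space bound?

*Symmetric similarities.* Our hard instances use asymmetric similarity functions. Do the same lower bounds hold for metric spaces of disorder $D$?
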